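# Sharp bounds on the loss of multilinear principal component analysis under separable elliptical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear principal component analysis (MPCA) and its spatial-sign version search only over tensor-product subspaces. Yang, Liang, Zhou and Feng (2026) characterized when this restriction costs nothing under a separable tensor elliptical model. We determine how much it can cost in the same model, at the population level and with optimally chosen mode ranks. Suppose the best multilinear projection of rank at most $K$ retains a fraction $T$ of the variance of a tensor of order $N\ge2$. Then unrestricted rank-$K$ PCA retains at most $T\sum_{j<N}\log^j(1/T)/j!$, and no smaller bound holds for all dimensions and spectra. The multilinear residual can therefore be of the order of the $N$th root of the unrestricted residual. For spatial signs, the sharp order is the $(2N-1)$th root. Under either criterion, the worst ratio of retained fractions is asymptotic, as $K\to\infty$, to $\log K/\log\log K$ for matrices and to $\frac18(\log K/\log\log K)^2$ for third-order tensors. For each higher order it grows like $(\log K/\log\log K)^{N-1}$, and we locate the leading constant within a factor $\sqrt{2\pi}$. We also find the worst ratio, up to constants depending on $N$, when the condition number is bounded and the multilinear rank exceeds $K$.

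**Keywords:** elliptical distribution, explained variance, hyperbolic cross, Kronecker product, multilinear principal component analysis, spatial sign

## 1 Introduction

Principal component analysis (PCA) finds the subspace of a given dimension that retains the most variance. For tensor observations, multilinear principal component analysis (MPCA) restricts the search to tensor products of mode-wise subspaces (Ye 2005; Lu et al. 2008). The restriction greatly reduces the number of parameters. It also introduces an approximation error that no amount of data removes.

Existing theory says little about the largest possible size of this error. In the low-rank model of Hung et al. (2012), the two subspaces coincide at the true ranks. The guarantees for the higher-order singular value decomposition (De Lathauwer et al. 2000), and the matching examples of Fahrbach and Ghadiri (2025), compare an algorithm with the best *multilinear* approximation. Wong and Klute (2026) study the cost of a separable restriction in a noise-weighted reconstruction problem. The closest mathematical precedent is the comparison of full grids with hyperbolic crosses in approximation theory. For spectra with a prescribed polynomial decay, a full grid needs roughly the $N$th power of the number of terms in a cross (Bungartz and Griebel 2004; Dũng et al. 2018). We are not aware of sharp bounds over all spectra.

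Yang et al. (2026) recently introduced spatial-sign-based MPCA (SMPCA) and analyzed it under a separable tensor elliptical model. Their Proposition 4.5 decides, for given mode ranks, whether the multilinear target is a leading unrestricted eigenspace. It does not measure the loss when the answer is negative. Since the model is separable and the ranks can be tuned, one might expect this loss to be small.

We quantify it in three ways.

(i) We find the exact region of possible pairs of variance fractions retained by MPCA and PCA. For third-order tensors, when PCA retains 95%, the best multilinear projection of no larger rank retains at least 44%. Examples come arbitrarily close to the exact bound.

(ii) We show that spatial signs obey a different law. The sharp exponent relating the two residuals is $1/N$ for the variance and $1/(2N-1)$ for the SMPCA criterion. We also find the smallest multilinear rank that always matches rank-$K$ PCA.

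(iii) We determine the order of the worst ratio of retained fractions as a function of the two ranks and the condition number. Without a condition-number constraint, we obtain the exact leading constant for $N=2,3$, and the constant up to a factor $\sqrt{2\pi}$ for every $N$.

Section 2 recalls the model. Section 3 defines the retained fractions and the spectra used as examples. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains auxiliary results and Appendix B the main proofs.

## 2 Preliminaries

The tensor order $N\ge2$ is fixed, and $d=N-1$. The mode dimensions are $P_1,\dots,P_N\ge2$, and $p=\prod_nP_n$. Multi-indices are written $\mathbf i=(i_1,\dots,i_N)$, with $\mathbf 1=(1,\dots,1)$. The condition number is $\kappa(\cdot)$, and $x_+=\max(x,0)$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants implicit in $\asymp$ depend only on $N$. We write $a\sim b$ when $a/b\to1$.

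### 2.1 Separable tensor elliptical distributions

As in Assumption 4.1(a) of Yang et al. (2026), a vectorized observation is
$$
\mathbf x=\boldsymbol\mu+R\,\boldsymbol\Sigma^{1/2}\mathbf u,\qquad
\boldsymbol\Sigma=\boldsymbol\Sigma_N\otimes\cdots\otimes\boldsymbol\Sigma_1 .
$$
Here $\mathbf u$ is uniform on the unit sphere, $R>0$ is independent of $\mathbf u$, and $\boldsymbol\Sigma_n$ is positive definite with trace $P_n$. Let $\nu_{n,1}\ge\dots\ge\nu_{n,P_n}$ be the eigenvalues of $\boldsymbol\Sigma_n/P_n$, with orthonormal eigenvectors $\mathbf q_{n,i}$. Put
$$
F_n(k)=\sum_{i\le\min(k,P_n)}\nu_{n,i},\qquad
\nu_{\mathbf i}=\prod_{n=1}^N\nu_{n,i_n},\qquad
\nu_*=\nu_{\mathbf 1}.
$$
The $\nu_{\mathbf i}$ are the eigenvalues of $\boldsymbol\Sigma/p$. They sum to one, and the largest satisfies $\nu_*\le\kappa(\boldsymbol\Sigma)/p$.

### 2.2 Spatial signs

Let $\mathbf s=(\mathbf x-\boldsymbol\mu)/\|\mathbf x-\boldsymbol\mu\|_2$ and $\boldsymbol\Omega=\mathbb E(\mathbf s\mathbf s^T)$. The matrix $\boldsymbol\Omega$ has the product eigenvectors of $\boldsymbol\Sigma$, with eigenvalues
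$$
\omega_{\mathbf i}=\mathbb E\,\frac{\nu_{\mathbf i}Z_{\mathbf i}^2}{\sum_{\mathbf j}\nu_{\mathbf j}Z_{\mathbf j}^2},\tag{1}
$$
where the $Z_{\mathbf j}$ are independent standard normal variables (Dürre et al. 2016; Yang et al. 2026, Section 4.1). These eigenvalues sum to one but in general do not factorize over the modes. For an index set $\mathcal E$, we write $\nu(\mathcal E)$ and $\omega(\mathcal E)$ for the corresponding sums.

## 3 Retained fractions and extremal spectra

### 3.1 Unrestricted and multilinear retention

For an integer $K\ge1$, define
$$
V(K)=\max_{\operatorname{rank}\boldsymbol\Pi\le K}\frac{\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Pi)}p,
\qquad
T(K)=\max_{\substack{\boldsymbol\Pi=\mathbf P_N\otimes\cdots\otimes\mathbf P_1\\ \operatorname{rank}\boldsymbol\Pi\le K}}\frac{\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Pi)}p,
$$
where $\boldsymbol\Pi$ and the $\mathbf P_n$ are orthogonal projectors. The second maximum includes the choice of mode ranks, and a mode may be left unreduced. When $\mathbb ER^2<\infty$, these are the variance fractions retained by PCA and by optimally tuned MPCA.

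Define $V^{\rm sgn}$ and $T^{\rm sgn}$ in the same way, with $\boldsymbol\Omega$ in place of $\boldsymbol\Sigma/p$. They are the optimal population criteria of vectorized spatial-sign PCA and of SMPCA. Their complements are mean squared relative reconstruction errors, because
$$
1-\operatorname{tr}(\boldsymbol\Omega\boldsymbol\Pi)
=\mathbb E\,\frac{\|(\mathbf I-\boldsymbol\Pi)(\mathbf x-\boldsymbol\mu)\|_2^2}{\|\mathbf x-\boldsymbol\mu\|_2^2}.
$$
An estimated multilinear projector of rank at most $K$ cannot have population retention above $T(K)$ or $T^{\rm sgn}(K)$. Our examples therefore apply to every such estimator, whatever the sample size, algorithm or dimension selector.

For $K'\ge K$, the worst ratio is
$$
\rho_N(K,K';\kappa_0)=\sup\frac{V(K)}{T(K')},
$$
with the supremum over all mode dimensions and all separable $\boldsymbol\Sigma$ satisfying $\kappa(\boldsymbol\Sigma)\le\kappa_0$. We omit $\kappa_0$ when it is infinite, and define $\rho_N^{\rm sgn}$ analogously.

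### 3.2 Lower sets and boxes

Order the indices by decreasing $\nu_{\mathbf i}$, breaking ties lexicographically, and let $\mathcal D$ contain the first $\min(K,p)$ of them. For a multi-index $\mathbf k$, the *box* $[\mathbf k]$ is $\{\mathbf i:i_n\le k_n\text{ for all }n\}$. The set $\mathcal D$ is a lower set:
$$
\mathbf i\in\mathcal D\ \Longrightarrow\ [\mathbf i]\subseteq\mathcal D\ \Longrightarrow\ \prod_ni_n\le K.\tag{2}
$$
Lemma A.2 shows that
$$
V(K)=\nu(\mathcal D),\qquad
T(K)=\max_{\prod k_n\le K}\nu([\mathbf k])=\max_{\prod k_n\le K}\prod_nF_n(k_n),\tag{3}
$$
and that $V^{\rm sgn}(K)=\omega(\mathcal D)$ and $T^{\rm sgn}(K)=\max_{\prod k_n\le K}\omega([\mathbf k])$. Allowing real $k_n\ge1$ does not change these maxima.

### 3.3 Three families of spectra

*Power spectra.* For $0<\varepsilon\le1$, take $P_n=P$ and $F_n(k)=(k/P)^\varepsilon$ for $k=1,\dots,P$.

*Spiked spectra.* Take the eigenvalues of each $\boldsymbol\Sigma_n$ proportional to $(1,\varepsilon,\dots,\varepsilon)$.

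*Staircase spectra.* Fix integers $q>g\ge2$ and $m,\beta\ge1$. Let $\Lambda$ be the piecewise linear function through $(0,0)$ and $(q^j,g^j)$, $0\le j\le m$, continued as a constant beyond $q^m$. Take $P_1=\beta q^m$ and $P_n=q^m$ for $n\ge2$. For integers $k$, set
$$
F_1(k)=g^{-m}\Lambda(k/\beta),\qquad F_n(k)=g^{-m}\Lambda(k)\quad(n\ge2).
$$
The successive slopes of $\Lambda$ on $[0,q^m]$ are $1$ and $(g/q)^{j-1}(g-1)/(q-1)$, $1\le j\le m$. They decrease and are at least $q^{-m}$. The spectra are therefore ordered, and $\kappa(\boldsymbol\Sigma)\le q^{Nm}$.

All retained fractions are continuous in the eigenvalues. An arbitrarily small perturbation removes the ties in these examples, so the eigengap condition in Assumption 4.1(d) of Yang et al. (2026) does not improve the bounds below.

## 4 Theoretical properties

### 4.1 The attainable region

Put
$$
\Phi_N(t)=t\sum_{j=0}^{N-1}\frac{\log^j(1/t)}{j!}\quad(0<t\le1),\qquad\Phi_N(0)=0.
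$$
This is the distribution function of a product of $N$ independent uniform variables, familiar from the combination of $p$-values (Fisher 1932).

**Theorem 4.1 (Exact region of retained fractions).** *For every separable $\boldsymbol\Sigma$ and every $K$,*
$$
T(K)\le V(K)\le\Phi_N\{T(K)\}.\tag{4}
$$
*As the dimensions, the spectra and $K$ vary, the closure of the set of pairs $(T(K),V(K))$ is exactly*
$$
\{(t,v)\in[0,1]^2:t\le v\le\Phi_N(t)\}.
$$
*The same region is the set of limit points of $(T^{\rm sgn}(K),V^{\rm sgn}(K))$ along sequences with $\nu_*\to0$.*

Table 1 gives the resulting guarantee $\Phi_N^{-1}(V)$. The examples approaching it have growing dimensions and condition numbers. Section 4.3 treats bounded condition numbers.

**Table 1.** Infimum of the variance fraction retained by optimally tuned MPCA, to three decimals

| Retained by PCA | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|
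| 0.90 | 0.588 | 0.332 | 0.175 |
| 0.95 | 0.701 | 0.441 | 0.255 |
| 0.99 | 0.862 | 0.647 | 0.439 |

### 4.2 Reconstruction error

**Theorem 4.2 (Sharp residual exponents).** *For every separable $\boldsymbol\Sigma$ and every $K$,*
$$
1-T(K)\le\big[N!\,\{1-V(K)\}\big]^{1/N},\tag{5}
$$
$$
1-T^{\rm sgn}(K)\le C\{1-V^{\rm sgn}(K)\}^{1/(2N-1)}.\tag{6}
$$
*Neither exponent can be increased, even at the price of a larger constant. The factor $N!$ in (5) cannot be reduced.*

In particular, (4) can fail for spatial signs. The failure occurs when one eigenvalue dominates. Sign normalization then inflates the remaining eigenvalues by a factor of order at least $(1-\nu_*)^{-1/2}$, which changes the relation between the two residuals.

One may try to remove the loss by allowing a larger multilinear rank. Define
$$
K^\sharp=\max\Big\{\prod_nk_n:\ k_n\in\{1,2,\dots\},\ \sum_nk_n=K+N-1\Big\},
$$
so that $K^\sharp\sim(K/N)^N$ as $K\to\infty$.

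**Proposition 4.3 (Rank needed to match PCA).** *Let $K\ge N+1$. Every separable $\boldsymbol\Sigma$ satisfies $T(K^\sharp)\ge V(K)$. For every $K'<K^\sharp$, the ratio $\{1-T(K')\}/\{1-V(K)\}$ is unbounded over separable $\boldsymbol\Sigma$ with $p>K$. Both statements also hold for spatial signs.*

### 4.3 The worst ratio of retained fractions

Unlike the residuals, the retained fractions can always be compared multiplicatively. Put
$$
a_N=\frac{\max\{1,(d/e)^d\}}{d!},\qquad
b_2=1,\qquad b_N=\frac{\sqrt{d-1}}d\quad(N\ge3).
$$

**Proposition 4.4 (Non-asymptotic bounds).** *Let $K'\ge K$, $A>1$ and $s=\log(AK'/K)$. Every separable $\boldsymbol\Sigma$ satisfies*
$$
\frac{V(K)}{T(K')}\le A+b_N\Big(3+\frac{\log K}s\Big)^d,\tag{7}
$$
$$
\frac{V(K)}{T(K')}\le2A+\Big(1+\frac{d\log\kappa(\boldsymbol\Sigma)}s\Big)^d,\tag{8}
$$
$$
-4\le\frac{V^{\rm sgn}(K)}{T^{\rm sgn}(K')}-\frac{V(K)}{T(K')}\le2.\tag{9}
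$$

The next two theorems show that these bounds have the right order. For $B\ge16$, write
$$
\sigma(B)=\log(K'/K)+d\log\log B,\qquad\ell(B)=\frac{\log B}{\sigma(B)}.
$$

**Theorem 4.5 (Dependence on rank and condition number).** *If $K'\ge K$ and $B=\min(K,\kappa_0)\ge16$, then*
$$
\rho_N(K,K';\kappa_0)\asymp\rho_N^{\rm sgn}(K,K';\kappa_0)\asymp\{1+\ell(B)\}^{N-1}.
$$

Assumption 4.1(c) of Yang et al. (2026) imposes $\kappa(\boldsymbol\Sigma)\le\kappa_0$. Under it, with $K'=K\ge\kappa_0\ge16$, the worst loss factor of SMPCA has exact order $(\log\kappa_0/\log\log\kappa_0)^{N-1}$. Multiplying the multilinear rank by a fixed power of $\log\kappa_0$ does not change this order.

**Theorem 4.6 (Leading constants).** *Let $K\to\infty$ with $K\le K'=K^{1+o(1)}$. Then*
$$
a_N-o(1)\le\frac{\rho_N(K,K')}{\ell(K)^{N-1}}\le b_N+o(1),
$$
*and the same holds for $\rho_N^{\rm sgn}$. The constants satisfy $a_2=b_2=1$, $a_3=b_3=1/2$, and $b_N\le\sqrt{2\pi}\,a_N$ for every $N$. In particular, under either criterion,*
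$$
\rho_2(K,K)\sim\frac{\log K}{\log\log K},\qquad
\rho_3(K,K)\sim\frac18\Big(\frac{\log K}{\log\log K}\Big)^2.
$$

The two terms in $a_N$ come from different examples. Staircase spectra give $1/d!$ and are asymptotically least favorable for $N=2,3$. Power spectra give $(d/e)^d/d!$, which is larger from $N=4$ onward.

## 5 Discussion

A separable shape matrix does not ensure that any multilinear subspace is nearly optimal. The leading eigenvectors are tensor products, but their indices form a lower set, whereas MPCA and SMPCA must retain a box. The results above measure this mismatch. It is absent for a method that computes full mode-wise bases and then keeps the $K$ core entries of largest population weight.

Our bounds concern population targets and worst cases. They do not account for the smaller estimation error of multilinear methods, and a particular spectrum may lose much less. By (4), the ratio in Section 4.3 can be large only when the multilinear fraction is small. Theorems 4.1 and 4.2 are the relevant statements at high retention.

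Two questions remain open. For $N\ge4$ we have not closed the gap between $a_N$ and $b_N$, and we conjecture that $a_N$ is correct. For spatial signs with $\nu_*$ bounded away from zero, we have found the residual exponent but not the full attainable region.

## Appendix A Auxiliary results

### A.1 Spatial-sign eigenvalues

The integral representation below and part (a) are due to Dürre et al. (2016).

**Lemma A.1.** *Let $\tau=1-\nu_*$.*

*(a) If $\nu_{\mathbf i}\ge\nu_{\mathbf j}$, then $\omega_{\mathbf i}\ge\omega_{\mathbf j}$ and $\omega_{\mathbf i}/\nu_{\mathbf i}\le\omega_{\mathbf j}/\nu_{\mathbf j}$.*

*(b) Always $\omega_{\mathbf i}\ge\nu_{\mathbf i}/(1+2\nu_*)$. If $\nu_*<1/2$, then $\omega_{\mathbf i}\le\nu_{\mathbf i}/(1-2\nu_*)$.*

*(c) If $\mathbf 1\notin\mathcal E$ and $x=\nu(\mathcal E)$, then*
$$
c\,x\,\tau^{-1/2}\le\omega(\mathcal E)\le C\,x^{3/4}\tau^{-1/4},
$$
*with absolute constants.*

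*Proof.* Inserting $1/w=\int_0^\infty e^{-uw}\,du$ in (1) gives
$$
\omega_{\mathbf i}=\nu_{\mathbf i}\int_0^\infty(1+2u\nu_{\mathbf i})^{-1}\prod_{\mathbf j}(1+2u\nu_{\mathbf j})^{-1/2}\,du.\tag{10}
$$
Part (a) follows because $\nu/(1+2u\nu)$ increases and $1/(1+2u\nu)$ decreases in $\nu$.

The integrand in (10) is at least $e^{-u(1+2\nu_*)}$. By concavity, $\log(1+2u\nu_{\mathbf j})\ge(\nu_{\mathbf j}/\nu_*)\log(1+2u\nu_*)$, so the integrand is at most $(1+2u\nu_*)^{-1/(2\nu_*)}$. Integrating these two bounds proves (b).

For $\mathbf i\ne\mathbf 1$ and $u\le1/\tau$, the integrand is at least
$$
e^{-3u\tau}(1+2u)^{-1/2}\ge e^{-3}(\tau/3)^{1/2}.
$$
Integration over $[0,1/\tau]$ gives the lower bound in (c).

If $\nu_*<1/4$, the upper bound in (c) follows from (b). Suppose $\nu_*\ge1/4$ and $x>0$. Put
$$
W=x+\sum_{\mathbf j\notin\mathcal E\cup\{\mathbf 1\}}\nu_{\mathbf j}Z_{\mathbf j}^2 .
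$$
Jensen's inequality, applied to the variables indexed by $\mathcal E$, gives
$$
\omega(\mathcal E)\le\mathbb E\frac x{\nu_*Z_{\mathbf 1}^2+W}
\le x^{3/4}\,\mathbb E(\nu_*Z_{\mathbf 1}^2+W)^{-3/4}.
$$
The second step uses that the fraction is at most one. Since the normal density is bounded,
$$
\mathbb E(\nu_*Z_{\mathbf 1}^2+w)^{-\alpha}\le C_\alpha\nu_*^{-1/2}w^{1/2-\alpha}\qquad(w>0,\ \alpha>1/2).\tag{11}
$$
Hence $\omega(\mathcal E)\le Cx^{3/4}\mathbb EW^{-1/4}$. Finally, $W/\tau$ is a convex combination of $1$ and squared standard normal variables. By convexity, $\mathbb E(W/\tau)^{-1/4}\le\max(1,\mathbb E|Z|^{-1/2})<\infty$. ∎

### A.2 Reduction to index sets

**Lemma A.2.** *Formula (3) and its spatial-sign analogue hold.*

*Proof.* The formulas for $V$ and $V^{\rm sgn}$ follow from Ky Fan's maximum principle and Lemma A.1(a).

For the multilinear maximum we use the contraction argument of Yang et al. (2026, Theorem 4.3). If $\mathbf P_n$ has rank $k_n$, the numbers $w_{n,i}=\mathbf q_{n,i}^T\mathbf P_n\mathbf q_{n,i}$ lie in $[0,1]$ and sum to $k_n$. Moreover,
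$$
\operatorname{tr}\{\boldsymbol\Omega(\mathbf P_N\otimes\cdots\otimes\mathbf P_1)\}=\sum_{\mathbf i}\omega_{\mathbf i}\prod_nw_{n,i_n}.
$$
The array $\omega$ is nonincreasing in each index. Replacing $w_{n,i}$ by the indicator of $i\le k_n$, one mode at a time, therefore cannot decrease the sum. The result is $\omega([\mathbf k])$, which the leading mode eigenspaces attain. The same argument applies to $\nu$. ∎

### A.3 An inequality for sums of independent variables

The following lemma yields the constant $b_N$. Its proof represents the triangular kernel as a collision probability in a randomly shifted grid, a standard device (see, for example, Rahimi and Recht 2007).

**Lemma A.3.** *Let $X_1,\dots,X_N$ be independent nonnegative random variables, and let $L\ge0$. Suppose that $\prod_n\mathbb P(X_n\le x_n)\le t$ whenever $x_n\ge0$ and $\sum_nx_n=L+1$. Then*
$$
\mathbb P\Big(\sum_nX_n\le L\Big)\le b_N(L+3)^d\,t.
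$$

*Proof.* For $N=2$, the event is covered by the events $\{X_1\le j+1,\ X_2\le L-j\}$, $j=0,\dots,\lfloor L\rfloor$. Each has probability at most $t$.

Let $N\ge3$, put $r=d-1\ge1$, and let $\gamma$ be the law of $X_1+\dots+X_d$. Fix $y\in[0,L]$. Take $x_N=L-y$ and average the hypothesis over $(x_1,\dots,x_d)$ uniform on the simplex with coordinate sum $y+1$. Such a point dominates a given nonnegative vector with coordinate sum $z$ with probability $(1+y-z)_+^r/(y+1)^r$. Thus
$$
\mathbb P(X_N\le L-y)\int(1+y-z)_+^r\,\gamma(dz)\le t\,(y+1)^r.\tag{12}
$$

Put $w=r^{-1/2}\le1$. For $|u|\le w$,
$$
(1+u)^re^{-ru}\ge(1-u^2)^r\ge1-ru^2\ge1-|u|/w.
$$
Let $\tilde\gamma(dz)=e^{-rz}\gamma(dz)$. Partition the line into half-open cells of length $w$ with a uniform random shift, and let $\mathcal C_y$ be the cell containing $y$. Since $\mathbb P(z\in\mathcal C_y)=(1-|y-z|/w)_+$, we obtain
$$
\int(1+y-z)_+^r\,\gamma(dz)\ge e^{ry}\,\mathbb E\,\tilde\gamma(\mathcal C_y).
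$$
The right side is positive on the support of $\gamma$. Combining this bound with (12), Jensen's inequality and Tonelli's theorem gives
$$
\mathbb P\Big(\sum_nX_n\le L\Big)
\le t\int_{[0,L]}\frac{(y+1)^r}{\mathbb E\,\tilde\gamma(\mathcal C_y)}\,\tilde\gamma(dy)
\le t\,\mathbb E\int_{[0,L]}\frac{(y+1)^r}{\tilde\gamma(\mathcal C_y)}\,\tilde\gamma(dy).
$$

Cells of zero mass contribute nothing to the last integral. Any other cell $[a,a+w)$ meeting $[0,L]$ contributes at most
$$
(a+w+1)^r\le\frac1w\int_{a+w}^{a+2w}(y+1)^r\,dy.
$$
These integration intervals do not overlap and lie in $[0,L+2]$. The total is therefore at most $(L+3)^d/(wd)=b_N(L+3)^d$. ∎

### A.4 Staircase spectra

**Lemma A.4.** *Let $K'\ge K$, and let $g\ge2$ and $m\ge1$ be integers. Put*
$$
J=\binom{m+d}d,\qquad q=\big\lceil2g^{2N}JK'/K\big\rceil.
$$
*If $Jq^m\le K$, there is a separable $\boldsymbol\Sigma$ with $\kappa(\boldsymbol\Sigma)\le q^{Nm}$ and*
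$$
\frac{V(K)}{T(K')}\ge J\Big(\frac{g-1}{g+1}\Big)^N.
$$

*Proof.* Use the staircase spectra with $\beta=\lfloor K/(Jq^m)\rfloor$. Then $\beta\ge1$ and $\beta>K/(2Jq^m)$.

Call $(0,1]$ block $0$ and $(q^{j-1},q^j]$ block $j$. In mode 1 the blocks are dilated by $\beta$. Block $j$ has length at most $q^j$, and $\Lambda$ increases over it by at least $g^j(1-1/g)$. There are $J$ disjoint products of blocks whose labels sum to $m$. Together they contain at most $J\beta q^m\le K$ indices. Hence
$$
V(K)\ge g^{-Nm}Jg^m(1-1/g)^N.\tag{13}
$$

For $x>0$, let $j(x)$ be the integer $j$ with $q^j\le g^2x<q^{j+1}$. We claim that
$$
\Lambda(x)\le g^{j(x)}(1+1/g).
$$
If $j\ge0$, the slope of $\Lambda$ beyond $q^j$ is at most $(g/q)^{j+1}$, so $\Lambda(x)\le g^j+x(g/q)^{j+1}\le g^j+g^{j-1}$. If $j<0$, then $\Lambda(x)\le x<q^{j+1}g^{-2}\le g^{j-1}$. This proves the claim.

Now let $\prod_nk_n\le K'$, and put $j_1=j(k_1/\beta)$ and $j_n=j(k_n)$ for $n\ge2$. Then
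$$
q^{\sum_nj_n}\le g^{2N}K'/\beta<2g^{2N}Jq^mK'/K\le q^{m+1}.
$$
Thus $\sum_nj_n\le m$, and the claim gives $T(K')\le g^{-Nm}g^m(1+1/g)^N$. Dividing (13) by this bound completes the proof. ∎

## Appendix B Proofs of the main results

Let $I_1,\dots,I_N$ be independent with $\mathbb P(I_n=i)=\nu_{n,i}$, and put $\mathbf I=(I_1,\dots,I_N)$. Then $V(K)=\mathbb P(\mathbf I\in\mathcal D)$.

### B.1 Proof of Theorem 4.1

The inequality $T\le V$ is immediate. Realize $I_n$ as $\min\{i:F_n(i)\ge U_n\}$, with independent uniform $U_n$. If $\mathbf I\in\mathcal D$, then (2) and (3) give
$$
\prod_nU_n\le\prod_nF_n(I_n)\le T(K).
$$
Taking probabilities proves (4).

For the converse, fix $t\in(0,1)$ and $\varepsilon\in(0,1]$, and put $\theta=t^{1/\varepsilon}$. Take the power spectra with $K=\lfloor\theta P\rfloor P^{N-1}$, and let $P\to\infty$. By (3),
$$
T(K)=(K/P^N)^\varepsilon\to t.
$$

The weight $\nu_{\mathbf i}$ is the integral of $f(\mathbf y)=\prod_n\varepsilon y_n^{\varepsilon-1}$ over the corresponding cell of the grid of mesh $1/P$ in $[0,1]^N$. The cell averages of $f$ converge to $f$ in $L^1$. Hence $V(K)$ converges to the largest integral of $f$ over a set of volume $\theta$.

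Because $f$ is a nonincreasing function of $\prod_ny_n$, an optimal set is $\{\prod_ny_n\le z\}$, where $\Phi_N(z)=\theta$. Since $f$ is the density of $(U_n^{1/\varepsilon})_n$,
$$
V(K)\to v(\varepsilon):=\Phi_N(z^\varepsilon).
$$
The function $v$ is continuous on $(0,1]$, and $v(1)=t$. As $\varepsilon\to0$ we have $\log z/\log\theta\to1$, so $z^\varepsilon\to t$ and $v(\varepsilon)\to\Phi_N(t)$. The intermediate value theorem, followed by taking closures, gives the whole region.

By Lemma A.1(b), $T^{\rm sgn}-T\to0$ and $V^{\rm sgn}-V\to0$ whenever $\nu_*\to0$. In the construction above, $\nu_*=P^{-N\varepsilon}\to0$ for each fixed $\varepsilon$. A diagonal argument proves the last assertion. ∎

### B.2 Proof of Theorem 4.2

Differentiating $\Phi_N$ shows that
$$
1-\Phi_N(t)=\int_t^1\frac{\log^d(1/u)}{d!}\,du\ge\frac{(1-t)^N}{N!},
$$
and the two sides are asymptotically equal as $t\to1$. Theorem 4.1 now gives (5) and its sharpness.

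For (6), put $x=1-T(K)$ and $\tau=1-\nu_*$. Both $\mathcal D$ and a box attaining $T(K)$ contain $\mathbf 1$, so $x\le\tau$. Applying Lemma A.1(c) to their complements and using (5), we obtain
$$
1-V^{\rm sgn}(K)\ge c\,x^N\tau^{-1/2},\qquad
1-T^{\rm sgn}(K)\le C\,x^{3/4}\tau^{-1/4}.
$$
Since $N\ge2$,
$$
\{1-T^{\rm sgn}(K)\}^{2N-1}
\le C\,x^N\tau^{-1/2}(x/\tau)^{(2N-3)/4}
\le C\{1-V^{\rm sgn}(K)\}.
$$

For sharpness, fix any $P\ge2$ and allow constants to depend on $P$. Take the spiked spectra with $P_n=P$, put $K=P^N-(P-1)^N$, and let $\varepsilon\to0$. An index with exactly $r$ coordinates above one has $\nu_{\mathbf i}\asymp\varepsilon^r$, and $\tau\asymp\varepsilon$.

Since $K<p$, every admissible box omits an index with $r=1$. Lemma A.1(c) gives
$$
1-T^{\rm sgn}(K)\ge c\,\varepsilon^{1/2}.
$$
The set $\mathcal D$ omits exactly the indices with $r=N$. For such an index, keep in the denominator of (1) only the index $\mathbf 1$ and two indices $\mathbf j,\mathbf j'$ with $r=1$. By independence and (11) with $\alpha=1$,
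$$
\omega_{\mathbf i}\le C\varepsilon^N\,\mathbb E\{\varepsilon(Z_{\mathbf j}^2+Z_{\mathbf j'}^2)\}^{-1/2}\le C\varepsilon^{N-1/2}.
$$
Thus $0<1-V^{\rm sgn}(K)\le C(\varepsilon^{1/2})^{2N-1}$, and no larger exponent is possible in (6). ∎

### B.3 Proof of Proposition 4.3

Let $k_n$ be the largest $n$th coordinate occurring in $\mathcal D$. By (2), $\mathcal D$ contains the $N$ axis segments from $\mathbf 1$ of lengths $k_n$. Hence $1+\sum_n(k_n-1)\le K$. It follows that $\mathcal D\subseteq[\mathbf k]$ with $\prod_nk_n\le K^\sharp$. This proves the first statement for both criteria.

Now let $(P_1,\dots,P_N)$ attain the maximum defining $K^\sharp$. Its entries differ by at most one, so they are all at least two, and $p=K^\sharp>K$. Take the spiked spectra and let $\varepsilon\to0$, allowing constants to depend on $K$.

Exactly $K$ indices have at most one coordinate above one, so $1-V(K)\le C\varepsilon^2$. Every box with fewer than $p$ indices omits a weight of order $\varepsilon$, so $1-T(K')\ge c\varepsilon$. Since $1-\nu_*\asymp\varepsilon$, Lemma A.1(c) also gives
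$$
1-V^{\rm sgn}(K)\le C\varepsilon^{5/4},\qquad1-T^{\rm sgn}(K')\ge c\,\varepsilon^{1/2}.
$$
Both ratios diverge. ∎

### B.4 Proof of Proposition 4.4

Write $T=T(K')$.

*Proof of (7).* Monotonicity gives $\nu_{n,i}\le F_n(i)/i$. By (2) and (3), each $\mathbf i\in\mathcal D$ therefore has $\nu_{\mathbf i}\le T/\prod_ni_n$. The indices of $\mathcal D$ with $\prod_ni_n>K/A$ number at most $K$, so their total weight is at most $AT$. If $A>K$, there are no other indices.

Otherwise, put $X_n=s^{-1}\log I_n$ and $L=s^{-1}\log(K/A)$. Then $L+1=s^{-1}\log K'$, so (3) verifies the hypothesis of Lemma A.3 with $t=T$. The remaining indices have weight at most
$$
\mathbb P\Big(\sum_nX_n\le L\Big)\le b_N(3+s^{-1}\log K)^d\,T.
$$

*Proof of (8).* Put $q=e^{s/d}$. For $n\le d$, let $k_n(i)$ be the last index $k$ with $\nu_{n,k}\ge\nu_{n,i}/q$. Group the indices $i$ according to $\lfloor\log_q(\nu_{n,1}/\nu_{n,i})\rfloor$. For each $i$, the sum $F_n\{k_n(i)\}$ is at least the total weight of the group containing $i$. Counting the groups gives
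$$
\sum_i\frac{\nu_{n,i}}{F_n\{k_n(i)\}}\le1+\frac{\log\kappa(\boldsymbol\Sigma)}{\log q}.\tag{14}
$$

Split $\mathcal D$ into nonempty fibers along mode $N$. The fiber over $(i_1,\dots,i_d)$ is $\{1,\dots,h\}$ for some $h\le K$. Its weight is $F_N(h)\prod_{n\le d}\nu_{n,i_n}$, and the heights $h$ sum to at most $K$. There are two kinds of fibers.

If $h\prod_{n\le d}k_n(i_n)\le K'$, then $F_N(h)\le T/\prod_{n\le d}F_n\{k_n(i_n)\}$. By (14), these fibers have total weight at most $T\{1+d\,s^{-1}\log\kappa(\boldsymbol\Sigma)\}^d$.

For any other fiber, start from $j_n=k_n(i_n)$ and decrease coordinates larger than one, one unit at a time, until $h\prod_{n\le d}j_n\le K'$. This is possible because $h\le K'$. Each step at most halves the product, so at termination $h\prod_{n\le d}j_n>K'/2$. Also $F_n(j_n)\ge j_n\nu_{n,i_n}/q$. Therefore
$$
T\ge F_N(h)\prod_{n\le d}F_n(j_n)\ge\frac{K'}{2hq^d}\,F_N(h)\prod_{n\le d}\nu_{n,i_n}.
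$$
The fiber has weight at most $2q^dTh/K'$. Summing over these fibers gives at most $2q^dTK/K'=2AT$.

*Proof of (9).* Put $\varrho=V(K)/T(K')$. Since $T(K')\ge\nu_*$, we have $\varrho\nu_*\le1$.

By Lemma A.1(a), the ratios $\omega_{\mathbf i}/\nu_{\mathbf i}$ are smallest on $\mathcal D$. Both arrays sum to one, so $V^{\rm sgn}(K)\le V(K)$. By Lemma A.1(b), the spatial-sign ratio is then at most $\varrho(1+2\nu_*)\le\varrho+2$.

If $\nu_*<1/2$, Lemma A.1(b) shows that the spatial-sign ratio is at least
$$
\varrho\,\frac{1-2\nu_*}{1+2\nu_*}\ge\varrho(1-4\nu_*)\ge\varrho-4.
$$
If $\nu_*\ge1/2$, then $\varrho\le2$ and the lower bound is trivial. ∎

### B.5 Proof of Theorem 4.5

Write $\sigma=\sigma(B)\ge1$ and $\ell=\ell(B)$.

For the upper bound, take $A=e(1+\ell)^d$ in Proposition 4.4, so that $s\ge1$. Since $\log\log B=\log\ell+\log\sigma$,
$$
\sigma\le s+d\log\sigma\le s+\sigma/2+C.
$$
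Hence $\sigma\le Cs$. Using (7) if $B=K$ and (8) otherwise gives $\rho_N\le C(1+\ell)^d$. By (9), the same bound holds for $\rho_N^{\rm sgn}$.

For the lower bound, $\boldsymbol\Sigma=\mathbf I_{2^N}$ shows that both suprema are at least $2^{-N}$. By (9), it remains to treat $\rho_N$ when $\ell$ exceeds a large constant.

Apply Lemma A.4 with $g=2$ and $m=\lfloor c_0\ell\rfloor\ge1$, where $c_0\le1/2$ is a small constant. Then $J\le(m+1)^d\le(\log B)^d$, so $\log q\le C\sigma$ with $C$ independent of $c_0$. As $J\le q$,
$$
Jq^m\le q^{Nm}\le\exp(NCc_0\log B)\le B
$$
for sufficiently small $c_0$. Both the rank constraint and the condition-number constraint hold. Therefore
$$
\rho_N\ge3^{-N}J\ge3^{-N}(m+1)^d/d!\ge c(1+\ell)^d.\qquad∎
$$

### B.6 Proof of Theorem 4.6

Write $\sigma=\sigma(K)$ and $\ell=\ell(K)$. Both tend to infinity. By (9), it suffices to treat $\rho_N$.

*Upper bound.* Take $A=\ell^d/\log\ell$ in (7). Then
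$$
s=\sigma-d\log\sigma-\log\log\ell\sim\sigma,
$$
because $\log\ell\le\log\log K\le\sigma$. Hence $\rho_N\le\{b_N+o(1)\}\ell^d$.

*Lower bound from staircase spectra.* Fix $g\ge2$ and $\eta\in(0,1)$, and put $m=\lfloor(1-\eta)\ell\rfloor$. For large $K$, the quantities in Lemma A.4 satisfy $J\le(\log K)^d$ and $\log q\le\sigma+O(1)$. Consequently,
$$
\log(Jq^m)\le(m+1)\log q\le\{1-\eta+o(1)\}\log K,
$$
and the lemma applies. Since $J\ge m^d/d!$, letting $K\to\infty$ and then $g\to\infty$ and $\eta\to0$ gives
$$
\liminf\rho_N/\ell^d\ge1/d!.
$$

*Lower bound from power spectra.* Take $P=K$ and $\varepsilon=d/\sigma$. By (3),
$$
T(K')\le P^{-N\varepsilon}(K')^\varepsilon.
$$
Put $H=K/(1+\log K)^d$. At most $H(1+\log H)^d\le K$ indices satisfy $\prod_ni_n\le H$. Hence $V(K)\ge\mathbb P(\prod_nI_n\le H)$.

Write $I_n=\lceil Y_n\rceil$, where the $Y_n$ are independent and $\mathbb P(Y_n\le y)=(y/P)^\varepsilon$ on $[0,P]$. When $Y_n\ge1$ we have $I_n\le2Y_n$. Put $h=\log(2^{-N}H)$. Changing variables to $\log Y_n$ gives
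$$
V(K)\ge\mathbb P\Big(Y_n\ge1\text{ for all }n,\ \prod_nY_n\le e^h\Big)
=P^{-N\varepsilon}\int_0^{\varepsilon h}\frac{e^vv^d}{d!}\,dv.
$$
Here $\varepsilon h\sim d\ell\to\infty$, so the integral is asymptotic to $e^{\varepsilon h}(d\ell)^d/d!$. Also $\log K'-h=\sigma+O(1)$, so $\varepsilon(\log K'-h)\to d$. It follows that
$$
\liminf\rho_N/\ell^d\ge(d/e)^d/d!.
$$

*Comparison of the constants.* The equalities for $N=2,3$ follow from the definitions. For $d\ge2$, Stirling's bound $d!\le\sqrt{2\pi d}\,(d/e)^de^{1/(12d)}$ gives
$$
b_N/a_N\le\sqrt{2\pi}\,(1-1/d)^{1/2}e^{1/(12d)}\le\sqrt{2\pi}.
$$
Finally, $\ell(K)=\log K/(d\log\log K)$ when $K'=K$, which gives the two displayed equivalences. ∎
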